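# Coded Edge Computing under Arbitrarily Correlated Stragglers: How Many Spare Results Does Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online offloading of coded computations when stragglers may be arbitrarily correlated or adversarial. In each of $T$ rounds, a user selects at most $B$ of $N$ devices, observes only those, and needs $Y$ timely results. It competes with the best rule in a finite class $\Pi$, where a rule is credited only when it collects $Y+\Delta$ results. We determine how large the margin $\Delta\le Y$ must be.

Let $\kappa=N/B$. A margin of order $\sqrt{\kappa Y\ln T}$ gives regret $O(T^{2/3}\ln^{1/3}|\Pi|)$. A margin of order $(\kappa Y^2\ln T)^{1/3}$ gives the full-information regret $O(\sqrt{T\ln|\Pi|})$. Conversely, fix a small $\delta>0$, let $Y\le 3B/4$, and let $\kappa$, $T$, $Y/\ln T$ and $Y/\Delta$ be large. The regret is then at least $T^{1-\delta}$ a constant factor below the first threshold, and at least $T^{2/3-\delta}$ a factor $O(\ln^{2/3}T)$ below the second, even with i.i.d. rounds.

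For $B/2<Y\le3B/4$ and large $\kappa$, we also determine the learning time below these thresholds, up to logarithmic factors in the exponent. In the same setting, $\sqrt{Y\ln T}$ is the threshold for competing with a fixed set that always has the margin, and a polynomial-time policy attains it.

## I. Introduction

Edge networks run time-sensitive jobs on devices whose behavior is hard to predict. Coded computing lets the user finish a job from any sufficiently large set of results. The user must still decide which devices to ask, and it receives feedback only from those devices.

Yang, Pedarsani and Avestimehr [1] formulated this decision as a contextual-combinatorial bandit problem and gave a policy with sublinear regret. Their expected reward treats devices as independent, with success probabilities given by a fixed smooth function of the context. Under independence it suffices to estimate those probabilities and rank the devices. However, devices that share a wireless link, a power supply or a host can straggle together. Ranking can then miss a constant fraction of deadlines that another selection always meets.

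In this paper, we ask what can be learned with no statistical assumption on the devices. There are $\binom NB$ selections, and the quality of one may depend on correlations of very high order. We show that exact competition with the best selection can take exponentially many rounds. Coding offers a natural remedy: lower the recovery threshold slightly, so that a good selection has $\Delta$ results to spare. The question is how many spare results learning needs.

The answer is a phase diagram. When $Y$ is proportional to $B$ and $N/B$ is large, the regret exponent drops from $1$ to $2/3$ near $\Delta=\sqrt N$, and from $2/3$ to $1/2$ near $\Delta=(NB)^{1/3}$. Both margins are a vanishing fraction of $Y$ once $B\gg\sqrt{N\ln T}$. A vanishing loss in code rate then lets the user learn as if it saw every device in every round.

With $\kappa=N/B$, our contributions are as follows.

- We locate both thresholds, the first up to a constant factor and the second up to a factor $O(\ln^{2/3}T)$ (Theorems 1 and 2). The converse assumes that $Y\le3B/4$ and that $\kappa$, $T$, $Y/\ln T$ and $Y/\Delta$ are large.
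- For $B/2<Y\le3B/4$, large $\kappa$ and $\Delta$ at most a small fraction of $B$, we show that the learning time is exponential in $\Psi=\frac{B}{\Delta+1}\ln(1+\frac{\kappa}{\Delta+1})$. This is tight up to logarithmic factors in the exponent and a factor $\ln|\Pi|$ (Theorem 3).
- We give a polynomial-time policy that misses few deadlines whenever some fixed set always has a margin of order $\sqrt{Y\ln T}$ (Theorem 4). This order is necessary for $B/2<Y\le 3B/4$ when $\kappa$, $T$ and $B/\ln T$ are large. With no margin, even a constant-factor larger budget fails (Theorem 5).

### A. Related Prior Work

Three lines of work are relevant: learning for offloading, nonlinear combinatorial bandits, and learning from partially observed vectors.

Chen and Xu [2] studied task replication, which is the case $Y=1$. The work [1] extended this to Lagrange coded computing [3]. For independent variables, square-root regret is now known for broad classes of monotone objectives [4]–[6]. Those guarantees rely on independence.

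Adversarial semi-bandits with linear rewards have polynomial regret [7]. For nonlinear rewards with aggregate feedback, Chen, Han and Wang [8] proved lower bounds exponential in the selection size by hiding a high-order correlation in one subset. We borrow that idea. Here every selected device is observed and the benchmark must win by a margin, so the correlation is carried by groups of devices whose states are costly to read. Our $T^{2/3}$ bounds follow the pattern of label-efficient prediction [9] and partial monitoring [10]. The classification in [10] concerns a fixed game as $T\to\infty$ and does not give our thresholds.

Learning from few attributes per example was studied in [11], [12]. Margin benchmarks are standard for halfspaces [13], and [14] studies margin halfspaces under random erasures. Estimating a functional of a randomly erased vector is the subject of population recovery [15]. In these problems, observations serve only for estimation, whereas our user must also finish the job with the devices it observes. Theorem 3 uses the method of polynomial approximation followed by unbiased estimation [16]. Theorem 4 combines the idea of Winnow [17] with the mirror descent of [7].

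## II. System Model

### A. Computation Model

As in [1], a dataset is split into $k$ chunks, and each device stores one Lagrange-coded chunk. A polynomial $f$ can be evaluated on all $k$ chunks from any $Y=(k-1)\deg f+1$ results [3]. We use only the fact that a job is completed when at least $Y$ results arrive in time.

### B. Network Model

There is a pool $\mathcal V$ of $N$ devices and a budget $B$, with $1\le Y\le B\le N$. In round $t$, the environment reveals a context and secretly fixes $q^t\in\{0,1\}^{\mathcal V}$. Here $q^t_\nu=1$ means that device $\nu$ would respond by the deadline, and unavailable devices have $q^t_\nu=0$. The context and $q^t$ may depend arbitrarily on earlier rounds.

The user selects $A^t\subseteq\mathcal V$ with $|A^t|\le B$ and observes $q^t_\nu$ for $\nu\in A^t$. Write $q(A)=\sum_{\nu\in A}q_\nu$. A set $A$ *succeeds* if $q(A)\ge Y$, and *has margin $\Delta$* if $q(A)\ge Y+\Delta$.

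**Example 1.** Take two clusters of $B$ devices, with $Y=0.6B$. The first responds as a whole with probability $0.9$ and is otherwise silent. In the second, a random $80\%$ of the devices respond in every round. Ranking by success probability selects the first cluster and misses $10\%$ of the deadlines. The second always has margin $0.2B$.

### C. Problem Statement

A *rule* $\pi$ maps each context to a set of exactly $B$ devices, and $\pi^t$ denotes its choice in round $t$. The user knows a finite class $\Pi$ of $K\ge2$ rules. Examples are fixed sets, and rules that rank the context hypercubes of [1] and take the top $B$ devices. For an integer $\Delta\ge0$, the regret of the user's policy is

$$R_\Delta(T)=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\Big(\mathbb 1\{q^t(\pi^t)\ge Y+\Delta\}-\mathbb 1\{q^t(A^t)\ge Y\}\Big).$$

Throughout, $T\ge3$, $\ell=\ln T$ and $\kappa=N/B$. Constants in $O(\cdot)$ inside proofs are absolute.

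**Remark 1.** The benchmark is the best rule for a code with recovery threshold $Y+\Delta$. It differs from the per-round offline optimum of [1]. Our policies never use more devices than a rule does, so the regret upper bounds also hold with the per-device cost of [1].

## III. Online Coded Edge Computing with Spare Results

### A. Testing Every Rule with One Sample

Draw $s$ devices independently and uniformly from $\mathcal V$, and observe them. Let $X(A)$ count the draws, with multiplicity, that hit a responding device of $A$. For $0\le u<v$, say that $A$ *passes the $(s,u,v)$-test* if $X(A)\ge s(u+v)/(2N)$. The same sample tests every set.

**Lemma 1.** *A set with $q(A)\ge v$ fails, and a set with $q(A)\le u$ passes, with probability at most $\exp\big(-s(v-u)^2/(8Nv)\big)$.*

*Proof.* The variable $X(A)$ is binomial with mean $sq(A)/N$. Put $h=s(v-u)/(2N)$. The Chernoff bounds for the two errors are $\exp(-h^2/(2sv/N))$ and $\exp(-h^2/(2su/N+2h/3))$. Both are at most the stated value. ∎

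### B. Scouting and Probing Policies

Both policies run Hedge on $\Pi$. Its distribution $w^t$ gives each rule a weight proportional to $\exp(\lambda\cdot\text{past gain})$. Suppose the gains $G^t(\pi)$ lie in $[0,1]$ and vanish outside $m$ rounds. The standard analysis [18, Theorem 2.2] gives, for every gain sequence and every $\pi$,

$$\sum_tG^t(\pi)-\sum_t\langle w^t,G^t\rangle\le\frac{\ln K}{\lambda}+\frac{\lambda m}{8}.\tag{1}$$

**Algorithm 1 (Scouting).** Let $s=\lceil B\Delta/(8Y)\rceil$ and $\lambda=\sqrt{8\ln K/T}$. In each round:

1. Draw $\pi\sim w^t$ and remove a uniformly random $s$-subset from $\pi^t$.
2. Select the remaining devices together with $s$ independent uniform draws from $\mathcal V$.
3. Give gain $1$ to every rule whose set passes the $(s,Y+\Delta/2,Y+\Delta)$-test, and gain $0$ to the others.

**Algorithm 2 (Probing).** Let $p=\min\{1,(\ln K/T)^{1/3}\}$ and $\lambda=\sqrt{8\ln K/(pT)}$. In each round:

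1. With probability $p$, select $B$ independent uniform draws, and assign gains by the $(B,Y,Y+\Delta)$-test.
2. Otherwise, follow a rule drawn from $w^t$ and set all gains to zero.

### C. A Polynomial-Time Policy

The policies above enumerate $\Pi$. The next one competes with all fixed sets using one weight per device. Define

$$\gamma=\frac{\Delta}{32Y},\qquad \lambda=\frac{\Delta}{32N},\qquad\psi(s)=\min\{1,(1+\gamma)^{Y-s}\},$$

and let $\mathcal X=\{x\in[\gamma/\kappa,1]^N:\sum_\nu x_\nu\le(1-\gamma)B\}$.

**Algorithm 3.** Start from $x_\nu=(1-\gamma)/\kappa$. In each round:

1. Include each device $\nu$ in $A$ independently with probability $x_\nu$. If $|A|>B$, skip the round.
2. Select $A$, and set $G_\nu=\mathbb 1\{\nu\in A\}\,q_\nu\,\psi(q(A)-1)/x_\nu$.
3. Replace $x_\nu$ by $x_\nu e^{\lambda G_\nu}$, and project onto $\mathcal X$ in generalized relative entropy.

The projection rescales and clips the coordinates, so a round takes $O(N\log N)$ arithmetic operations.

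## IV. The Three Phases of the Regret

**Theorem 1 (Regret Upper Bounds).** *Let $\Delta\le Y$. The following hold in every environment.*

*(a) If $\Delta\ge8(\kappa Y^2\ell)^{1/3}$, Algorithm 1 has $R_\Delta(T)\le\sqrt{(T/2)\ln K}+3$.*

*(b) If $\Delta\ge4\sqrt{\kappa Y\ell}$, Algorithm 2 has $R_\Delta(T)\le2T^{2/3}(\ln K)^{1/3}+2$.*

*Proof.* Probabilities within a round are conditional on the past, the context and $q^t$. Let $P^t(\pi)$ be the probability that $\pi^t$ passes the test when the test is performed.

(a) The hypotheses give $Y\ge\Delta\ge512\ell$, so $s\le B\Delta/(7Y)$. By Lemma 1, the test errs with probability at most $\exp(-\Delta^3/(512\kappa Y^2))\le1/T$.

Suppose the drawn rule has $q^t(\pi^t)\ge Y+\Delta/2$. Fix $\lceil Y+\Delta/2\rceil\le7Y/4$ of its responding devices. The number of them removed is hypergeometric with mean at most $\Delta/4$. Chernoff bounds apply to sampling without replacement [19], so this number exceeds $\Delta/2$ with probability at most $e^{-\Delta/12}\le1/T$. Otherwise the job succeeds. Hence

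$$\Pr(\text{success in round }t)\ge\langle w^t,P^t\rangle-\frac2T,\qquad P^t(\pi)\ge\mathbb 1\{q^t(\pi^t)\ge Y+\Delta\}-\frac1T .$$

Taking expectations in (1) with $m=T$ proves (a).

(b) The claim is trivial if $p=1$. Otherwise, the test errs with probability at most $\exp(-\Delta^2/(16\kappa Y))\le1/T$. The user therefore succeeds with probability at least $\langle w^t,P^t\rangle-p-1/T$. Taking expectations in (1), with $m$ the number of probes, gives

$$p\,\mathbb E\sum_t\big(P^t(\pi)-\langle w^t,P^t\rangle\big)\le\sqrt{(pT/2)\ln K}.$$

Thus $R_\Delta(T)\le\sqrt{T\ln K/(2p)}+pT+2$, which gives (b). ∎

The next theorem shows that no adaptive exploration substantially lowers either threshold.

**Theorem 2 (Regret Lower Bounds).** *For every $\delta\in(0,1/6)$ there are $c,C>0$ with the following property. Suppose*

$$\kappa\ge C,\qquad T\ge C,\qquad C\ell\le Y\le3B/4,\qquad\Delta\le cY.$$

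*In each case below there is a class of fixed sets, with $\ln K\le2\ell\ln\kappa$, such that every policy has the stated regret in some environment with i.i.d. rounds.*

*(a) If $\Delta\le c\sqrt{\kappa Y\ell}$, then $R_\Delta(T)\ge T^{1-\delta}$.*

*(b) If $\Delta\le c(\kappa Y^2/\ell)^{1/3}$, then $R_\Delta(T)\ge T^{2/3-\delta}$.*

*(c) With no further condition, $R_\Delta(T)\ge\sqrt T/20$.*

Theorems 1 and 2 immediately give the following.

**Corollary 1 (Phase Diagram).** *Fix $b\in(1/2,1)$, $x\in[0,b)$ and $\tau>0$. Let $B=\lfloor N^b\rfloor$, $Y=\lceil B/2\rceil$, $\Delta=\lfloor N^x\rfloor$ and $T=\lceil N^\tau\rceil$. Let $R^*$ be the largest minimax regret over classes with $\ln K\le\ln^3N$. Then*

$$\lim_{N\to\infty}\frac{\ln R^*}{\ln T}=\begin{cases}1,&x\le1/2,\\ 2/3,&1/2<x<(1+b)/3,\\ 1/2,&x>(1+b)/3.\end{cases}$$

### A. Planted Environments

Let $M=\lfloor\kappa\rfloor$. Form $nM$ disjoint groups of devices $\mathcal G_j$, indexed by $j\in[n]\times[M]$. Devices outside the groups are silent, unless declared to respond always.

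In each round, group $j$ has a hidden state $z_j\in\{-1,0,1\}$. Given the states, the groups respond independently, each according to a law that depends only on its own state. Rounds are i.i.d.

Under the *null environment* $P_0$, the states are i.i.d. and uniform on either $\{\pm1\}$ or $\{-1,0,1\}$. A *target* $S\in[M]^n$ designates the $n$ groups $(i,S_i)$. The environment $P_S$ reweights the states by a density $f(z_{1,S_1},\dots,z_{n,S_n})$, where

$$f(z)=1+\sum_{\emptyset\ne w\subseteq[n]}c_w\prod_{i\in w}z_i\ \ge0 .$$

The set $A_S$ consists of the target groups and the always-responding devices, padded to size $B$. We take $\Pi=\{A_S\}$, so $\ln K\le n\ln\kappa$.

For a selection $A$, define

$$m_j=\mathbb E_0[z_j\mid\text{responses in }A\cap\mathcal G_j],\qquad\rho_j=\mathbb E_0m_j^2,\qquad\rho(A)=\frac1{nM}\sum_j\rho_j .$$

Thus $\rho(A)\in[0,1]$ measures the fraction of the states that $A$ can read. Let $\bar\chi(A)$ be the $\chi^2$-divergence of the responses in $A$ under $P_S$ from those under $P_0$, averaged over $S$. The following three lemmas are proved in Appendix A.

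**Lemma 2.** *For any budget and any policy, the following hold.*

*(i) If $f=1+\varepsilon z_1\cdots z_n$, then $\bar\chi(A)\le\varepsilon^2\rho(A)^n$.*

*(ii) Suppose $n=64r$, all $|c_w|\le1$, and $c_w=0$ for $1\le|w|\le r$. If $64e\rho(A)\le1/2$, then $\bar\chi(A)\le(64e\rho(A))^r$.*

*(iii) If $\bar\chi(A)\le T^{-4}$ for every allowed $A$, then for some $S$ the expected number of successes under $P_S$ exceeds that under $P_0$ by at most $1$.*

*(iv) If $f\ge1/2$, the squared total variation distance between the transcripts under $P_S$ and $P_0$, averaged over $S$, is at most $\mathbb E_0\sum_t\bar\chi(A^t)$.*

**Lemma 3.** *For $n=64r$ and states in $\{\pm1\}$, there are two densities of the form in Lemma 2(ii) with the following properties. Under the first, $\Pr(z_1=\dots=z_n=1)\ge(64e)^{-r}$. Under the second, $\sum_iz_i\ge-n/2$ always.*

**Lemma 4.** *Suppose $Y\le3B/4$, $n\le2\ell$ and $\max\{\Delta,4\sqrt{Y\ell}\}\le D\le Y/100$. Let the groups have size $g=\lfloor B/n\rfloor$, let $y=(Y+2D)/n$, and let $0<a\le y$. In states $1,-1,0$, let the devices of a group respond independently with probabilities $y/g$, $(y-a)/g$ and $0$, respectively. Then:*

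*(i) $\rho_j\le8a^2|A\cap\mathcal G_j|/(gy)$.*

*(ii) Given that all target groups have state $1$, the set $A_S$ has margin $\Delta$ with probability at least $1-T^{-2}$.*

*(iii) For $|A|\le B$, delete fewer than $n$ devices, by a fixed convention, so that at most $ng$ remain. Let $x_j$ be the fraction of $\mathcal G_j$ in the remainder, so that $\sum_jx_j\le n$. Given the states, $A$ succeeds with probability at most $T^{-2}$ unless the following event holds:*

$$E_A:\qquad y\Big(n-\sum_jx_j\Big)+a\sum_{z_j=-1}x_j+y\sum_{z_j=0}x_j\le4D.$$

### B. Proof of Theorem 2

We choose $c\le1/100$ small in terms of $\delta$, and then $C$ large in terms of $\delta$ and $c$.

**Part (a).** Let $r=\lceil\delta\ell/12\rceil\le\delta\ell/6$ and $n=64r\le2\ell$. Apply Lemma 4 with states in $\{\pm1\}$, $D=\max\{\Delta,4\sqrt{Y\ell}\}$ and $a=16D/n$. Use the first density of Lemma 3.

Since $a\le y$, the event $E_A$ implies $\sum_{z_j=1}x_j\ge3n/4$, and hence $\sum_jx_jz_j\ge n/2$. As $\sum_jx_j^2\le n$, Hoeffding's inequality gives $P_0(E_A)\le e^{-n/8}=e^{-8r}$.

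By Lemma 4(i),

$$\rho(A)=O\Big(\frac{D^2}{n\kappa Y}\Big)=O\Big(\frac{c^2+1/\kappa}{\delta}\Big).$$

We can therefore arrange that $64e\rho(A)\le e^{-48/\delta}$ for all $A$. Lemma 2(ii) then gives $\bar\chi(A)\le T^{-4}$. By Lemmas 2(iii) and 4, in some $P_S$,

$$R_\Delta(T)\ge T\big((64e)^{-r}-e^{-8r}-2T^{-2}\big)-1\ge\tfrac12T^{1-0.87\delta}-2\ge T^{1-\delta}.$$

**Part (b).** If $Y\le\kappa\ell^5$, then $(\kappa Y^2/\ell)^{1/3}\le\sqrt{\kappa Y\ell}$ and part (a) applies. Otherwise, put $D=c(\kappa Y^2/\ell)^{1/3}$. Then

$$4\sqrt{Y\ell}\le c\sqrt{\kappa Y\ell}\le D\le cY/\ell^2.$$

Apply Lemma 4 with three states, $n=\lceil\delta\ell/2\rceil\le\ell$ and $a=40D\le y$. Use $f=1+\varepsilon z_1\cdots z_n$ with $\varepsilon=T^{-1/3}/4$. Put $p_0=3^{-n}$ and $\omega=4D/y$. The event $E_A$ implies

$$\sum_jx_j\ge n-\tfrac1{10},\qquad\sum_{z_j\ne1}x_j\le\tfrac1{10},\qquad\sum_{z_j=0}x_j\le\omega.\tag{2}$$

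Call group $j$ *heavy* if $x_j>1/10$, and *light* otherwise. Let $h$ be the number of heavy groups, and let $W$ be the sum of $x_j$ over the light groups. Call $A$ *focused* if $h=n$ and $W\le8\omega$.

*Step 1: unfocused selections are costly.* Let $I_j$ be independent indicators with mean $p$, and let weights $x_j\in[0,\theta]$ sum to $W$. Markov's inequality and the bound $1-e^{-u}\ge0.6u$ on $[0,1]$ give

$$\Pr\Big(\sum_jx_jI_j\le\theta\Big)\le e\prod_j\mathbb Ee^{-x_jI_j/\theta}\le\exp(1-0.6\,pW/\theta).\tag{3}$$

On $E_A$, every heavy group has state $1$. Under $P_0$ this has probability $3^{-h}$, independently of the light groups. An unfocused $A$ falls into one of three cases.

- If $h>n$, then $P_0(E_A)\le p_0/3$.
- If $h<n$, then (2) requires $W\ge0.9(n-h)$. By (3) with $p=2/3$ and $\theta=1/10$, we get $P_0(E_A)\le3^{-h}e^{1-3.6(n-h)}\le p_0/3$.
- If $h=n$ and $W>8\omega$, there are two possibilities. If some light group has $x_j>\omega$, it must avoid state $0$, which has probability $2/3$. Otherwise, (3) with $p=1/3$ and $\theta=\omega$ gives a factor $e^{-0.6}<2/3$.

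Thus every unfocused $A$ has $P_0(E_A)\le\frac23p_0$, and $P_S(E_A)\le(1+\varepsilon)\frac23p_0\le p_0$.

A focused $A$ has $P_0(E_A)\le p_0$ and $P_S(E_A)\le(1+\varepsilon)p_0$. Say that it *hits* $S$ if its heavy groups are exactly the target groups. If it does not, some target group is not heavy. Averaging over that group's state removes the parity term, so all heavy groups have state $1$ with $P_S$-probability exactly $p_0$. Hence, for every $A$,

$$P_S(E_A)\le p_0\big(1+\varepsilon\,\mathbb 1\{A\text{ hits }S\}\big).\tag{4}$$

*Step 2: focused selections are uninformative.* A focused $A$ has at most $8\omega g+n\le33Dg/y$ devices in light groups, since $n\le D$ and $y\le g$. Bound $\rho_j$ by $1$ for the heavy groups and by Lemma 4(i) for the others. This gives

$$\rho(A)\le\frac1M+O\Big(\frac{D^3}{nMy^2}\Big)=O\Big(\frac1\kappa+\frac{nD^3}{\kappa Y^2}\Big)=O\Big(\frac1\kappa+c^3\Big).$$

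We can make this at most $e^{-2/\delta}$. By Lemma 2(i), $\bar\chi(A)\le\varepsilon^2/T$ for focused $A$, and $\bar\chi(A)\le\varepsilon^2$ for all $A$.

*Step 3: the trade-off.* Let $U$ be the expected number of unfocused rounds under $P_0$. If $U\ge T^{2/3}$, Step 1 and Lemma 4 give regret at least $p_0T^{2/3}/3-1$ in $P_0$.

If $U<T^{2/3}$, Lemma 2(iv) bounds the average total variation distance by $\sqrt{\varepsilon^2(U+1)}\le1/\sqrt8$. Each selection hits at most one target. So the expected fraction of rounds that hit $S$ under $P_S$, averaged over $S$, is at most $M^{-n}+1/\sqrt8\le1/2$. Under $P_S$, the set $A_S$ has margin $\Delta$ with probability at least $(1+\varepsilon)p_0-T^{-2}$. By (4), some $P_S$ gives regret at least $\varepsilon p_0T/2-1$.

In both cases the regret is at least $p_0T^{2/3}/8-1$. Since $p_0\ge T^{-0.55\delta}/3$, this is at least $T^{2/3-\delta}$.

**Part (c).** Take two disjoint sets of $B$ devices as the rules. In each round, a coin with bias $\frac12\pm\varepsilon$ activates one of them, where $\varepsilon=1/(8\sqrt T)$. Its devices respond independently with probability $5Y/(4B)$, and all others are silent. The active set has margin $\Delta$ except with probability $T^{-2}$.

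Every selection neglects one of the two sets, in the sense that it contains at most $B/2$ of its devices. When the neglected set is active, the selection succeeds with probability at most $T^{-2}$.

By Pinsker's inequality, the two coin sequences are within total variation distance $1/2$. Under one of the two biases, the policy therefore neglects the favored set in at least $T/4$ rounds on average. Its regret is at least $2\varepsilon T/4-1\ge\sqrt T/20$. ∎

**Remark 2.** Spending a fraction $\beta$ of the budget on uniform draws loses about $\beta Y$ results, and estimates counts near $Y$ to within about $\sqrt{\kappa Y/\beta}$. Giving up the job altogether, with $\beta=1$, leads to the margin $\sqrt{\kappa Y}$. Keeping both quantities below $\Delta$ leads to $(\kappa Y^2)^{1/3}$. The lower bounds concern horizons with $\ln T\le Y/C$. For a fixed network and $T\to\infty$, an ordinary bandit algorithm over the rules has regret $O(\sqrt{KT})$, but $K$ may be exponentially large.

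## V. Learning with Smaller Margins

Below the first threshold, we can still ask how long learning takes. Define

$$\Psi=\frac{B}{\Delta+1}\ln\Big(1+\frac{\kappa}{\Delta+1}\Big).$$

For $\Delta=0$ and $\kappa\ge2$, this has the order of $\ln\binom NB$. For $\Delta\ge\kappa$, it has the order of $N/\Delta^2$. The next theorem is proved in Appendix B.

**Theorem 3 (Learning Time).** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) For all parameters and all $\varepsilon\in(0,1/2)$, if $T\ge\exp\big(C(1+\Psi)\ln^2(1/\varepsilon)\big)\ln K$, then some policy has $R_\Delta(T)\le\varepsilon T$ in every environment.*

*(b) Suppose $\kappa\ge C$, $B/2<Y\le3B/4$, $\Delta+1\le cB$ and $T\le e^{c\Psi}$. There is a class of fixed sets, with $\ln K\le12\ell\ln\kappa$, such that every policy has $R_\Delta(T)\ge T/(10\sqrt{\ln T})-1$ in some i.i.d. environment.*

Under the hypotheses of (b), with $\Psi$ large, the regret per round is still $\Omega(\Psi^{-1/2})$ at horizon $e^{c\Psi}$. It can be made smaller than any fixed negative power of $\Psi$ at horizon $e^{O(\Psi\ln^2\Psi)}\ln K$.

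If the benchmark rarely fails, a margin independent of $\kappa$ suffices. The next two theorems are proved in Appendices C and D.

**Theorem 4 (Polynomial-Time Guarantee).** *Let $64\sqrt{Y\ell}\le\Delta\le Y$. Fix any set of $B$ devices, and let $L$ be the expected number of rounds in which it lacks margin $\Delta$. In every environment, the expected number of deadlines missed by Algorithm 3 is at most*

$$\frac{8Y}{\Delta}L+\frac{128\,NB\ln(2\kappa)}{\Delta^2}+2 .$$

**Theorem 5 (A Margin Is Needed Even When $L=0$).** *For every $\delta\in(0,1)$ and $\beta\ge1$, there are $c,C>0$ such that the following holds whenever $\kappa\ge C$, $T\ge C$, $B\ge C\ell$ and $Y\le3B/4$. Suppose either that*

*(a) $Y>B/2$ and $\Delta\le c\sqrt{Y\ell}$, or that*

*(b) $\Delta=0$ and the user may select up to $\beta B$ devices.*

*Then every policy misses at least $T^{1-\delta}$ deadlines in expectation in some i.i.d. environment where a fixed set of $B$ devices always has margin $\Delta$.*

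Part (b) includes replication, where $Y=1$. It shows that, in a large pool, a constant-factor increase in the budget cannot replace spare results.

## VI. Concluding Remarks and Future Directions

Without independence, the difficulty of learning to offload is governed by the number of spare results. Under the conditions stated above, there are three scales. A margin of order $\sqrt{Y\ln T}$ allows competition with a perfect fixed set. A margin of order $\sqrt{\kappa Y\ln T}$ gives regret of order $T^{2/3}$ against imperfect rules. A margin of order $(\kappa Y^2\ln T)^{1/3}$ gives the full-information rate.

We have not closed the factor $\ln^{2/3}T$ at the last threshold, and our converses do not cover pools only slightly larger than the budget. It also remains open which exponentially large classes admit efficient policies with the additive guarantees of Theorem 1.

## References

[1] C.-S. Yang, R. Pedarsani, and A. S. Avestimehr, "Edge computing in the dark: Leveraging contextual-combinatorial bandit and coded computing," *IEEE/ACM Trans. Netw.*, 2021. arXiv:1912.09512.

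[2] L. Chen and J. Xu, "Task replication for vehicular cloud: Contextual combinatorial bandit with delayed feedback," *INFOCOM*, 2019.

[3] Q. Yu et al., "Lagrange coded computing: Optimal design for resiliency, security, and privacy," *AISTATS*, 2019.

[4] A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo, "Semi-bandit learning for monotone stochastic optimization," arXiv:2312.15427.

[5] T. Hu and R. Ghuge, "Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback," arXiv:2610.17320.

[6] Z. Zhuo and V. Nagarajan, "Near-optimal regret for semi-bandit learning of monotone stochastic problems," arXiv:2610.24446.

[7] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, 2014.

[8] X. Chen, Y. Han, and Y. Wang, "Adversarial combinatorial bandits with general non-linear reward functions," *ICML*, 2021.

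[9] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, 2005.

[10] G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring: Classification, regret bounds, and algorithms," *Math. Oper. Res.*, 2014.

[11] S. Ben-David and E. Dichterman, "Learning with restricted focus of attention," *J. Comput. Syst. Sci.*, 1998.

[12] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir, "Efficient learning with partially observed attributes," *ICML*, 2010.

[13] I. Diakonikolas, D. M. Kane, and P. Manurangsi, "Nearly tight bounds for robust proper learning of halfspaces with a margin," arXiv:1908.11335.

[14] "Learning with erasures," arXiv:2612.39885.

[15] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," *COLT*, 2017.

[16] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, 2016.

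[17] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, 1988.

[18] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[20] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, "Quantum singular value transformation and beyond," arXiv:1806.01838.

## Appendix A: Proofs of Lemmas 2–4

We use two elementary inequalities. First,

$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')}.\tag{5}$$

Second, let $Q_\pm$ be the laws of the responses in $A\cap\mathcal G_j$ given $z_j=\pm1$. For either null distribution of the states, Bayes' rule gives

$$\rho_j\le\frac12\sum\frac{(Q_+-Q_-)^2}{Q_++Q_-}\le\sum\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2\le\mathrm{KL}(Q_-\|Q_+).\tag{6}$$

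*Proof of Lemma 2.* Under $P_0$ the groups are independent, and $f$ is multilinear. The likelihood ratio of the observed responses is therefore $\Lambda=f(m_{1,S_1},\dots,m_{n,S_n})$. The $m_j$ are independent with mean zero, so

$$\chi^2_S(A):=\mathbb E_0(\Lambda-1)^2=\sum_{w\neq\emptyset}c_w^2\prod_{i\in w}\rho_{i,S_i}.$$

Averaging over $S$ replaces $\rho_{i,S_i}$ by $\bar\rho_i=M^{-1}\sum_s\rho_{i,s}$, and $\sum_i\bar\rho_i=n\rho(A)$. The inequality of arithmetic and geometric means gives (i). For (ii), the average is at most

$$\sum_{j>r}\frac{(n\rho(A))^j}{j!}\le\sum_{j>r}(64e\rho(A))^j\le(64e\rho(A))^r.$$

For (iii), couple the two runs maximally in each round until they first differ. Their total variation distance is at most $\frac12\mathbb E_0\sum_t\sqrt{\chi_S^2(A^t)}$. By Jensen's inequality, its average over $S$ is at most $1/T$. The number of successes is a function of the transcript with values in $[0,T]$, which proves (iii).

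For (iv), we have $\Lambda\ge1/2$. Hence $\mathbb E_0[-\ln\Lambda]\le\mathbb E_0[(\Lambda-1)^2/\Lambda]\le2\chi_S^2(A)$. Apply the chain rule for relative entropy and Pinsker's inequality. ∎

*Proof of Lemma 3.* We use the classical construction of limited independence from a Gilbert–Varshamov code. Let $\mathcal C\subseteq\mathbb F_2^n$ be a maximal linear code with minimum distance greater than $r$. By maximality, balls of radius $r$ around its words cover the space. Hence $|\mathcal C|\ge2^n(en/r)^{-r}=2^n(64e)^{-r}$.

Identify words with subsets of $[n]$, and let $f(z)=\sum_{w\in\mathcal C}\prod_{i\in w}z_i$. This function equals $|\mathcal C|$ at $2^n/|\mathcal C|$ points, including the all-ones point, and vanishes elsewhere. It is the first density.

Now multiply the support coordinatewise by a uniformly random sign vector $\sigma$. Each point has coordinate sum below $-n/2$ with probability at most $e^{-8r}$. Since $(64e)^re^{-8r}<1$, some $\sigma$ leaves no such point. Then $f(\sigma_1z_1,\dots,\sigma_nz_n)$ is the second density. ∎

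*Proof of Lemma 4.* The hypotheses give $n\le D\le B/100$. Hence $ng\ge7B/8$ and $y/g\le7/8$. Part (i) follows from (5) and (6).

Given the states, the counts in (ii) and (iii), before padding and after deletion respectively, are sums of independent indicators with mean at most $2Y$. By Bernstein's inequality, each deviates from its mean by more than $D$ with probability at most $2e^{-D^2/(5Y)}\le T^{-2}$.

In (ii), the mean is $Y+2D$. In (iii), the mean is $Y+2D$ minus the left side of $E_A$, so it is below $Y-2D$ when $E_A$ fails. Success requires the remainder to supply at least $Y-n\ge Y-D$ results. ∎

## Appendix B: Proof of Theorem 3

### Part (a)

Put $a=\Delta+1$ and $H=\ln(1/\varepsilon)$. We may assume $Y+\Delta\le B$, since otherwise the regret is nonpositive.

**Lemma 5.** *There is a random selection of at most $B$ devices that yields, for every set $A$ of size $B$, an estimate $G(A)$ with*

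$$\mathbb 1\{q(A)\ge Y+\Delta\}-\varepsilon\le\mathbb EG(A)\le\mathbb 1\{q(A)\ge Y\}+\varepsilon,\qquad\mathbb EG(A)^2\le V,$$

*where $1\le V\le e^{O(H^2\Psi)}$.*

*Proof.* For $\zeta\in(0,1)$, there is a polynomial $Q$ of degree $O(H/\zeta)$ that maps $[-1,1]$ into $[0,1]$, is at most $\varepsilon$ on $[-1,-\zeta]$, and is at least $1-\varepsilon$ on $[\zeta,1]$ [20, Lemma 25]. Take $\zeta=a/(4B)$, and let $d=O(BH/a)$ be its degree.

*Case $d\le B$.* Put $h(\theta)=Q\big((N\theta-Y+1-a/2)/(2B)\big)$. At $\theta=q(A)/N\le1/\kappa$, the value $h(\theta)$ satisfies the bounds required of the mean, and the argument of $Q$ lies in $[-\frac12,\frac12]$.

Bernstein's growth inequality states that $|Q(\cos(u+iv))|\le e^{d|v|}$. If $z=\cos(u+iv)$ has $|\mathrm{Re}\,z|\le3/4$, then $|\sin u|\ge1/2$, so $|v|\le2|\mathrm{Im}\,z|$. For $1\le j\le d$, Cauchy's estimate on a disc of radius $j/(4d)$ now gives

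$$|Q^{(j)}|\le j!\,e^{j/2}(4d/j)^j\le(7d)^j\quad\text{on }[-\tfrac12,\tfrac12].$$

Thus $|h^{(j)}(\theta)|\le(3.5d\kappa)^j$.

Make $B$ independent uniform draws. Let $\xi_i$ indicate that draw $i$ hits a responding device of $A$, so the $\xi_i$ are i.i.d. Bernoulli$(\theta)$. Let $G(A)$ be the value at $\xi$ of the unique symmetric multi-affine polynomial in $B$ variables whose restriction to the diagonal is $h$. This polynomial does not depend on $\theta$. By uniqueness, with $e_j$ the elementary symmetric polynomials,

$$G(A)=\sum_{j=0}^d\frac{h^{(j)}(\theta)}{j!\binom Bj}\,e_j(\xi_1-\theta,\dots,\xi_B-\theta).$$

The terms are orthogonal, so $\mathbb EG(A)=h(\theta)$. Using $j!\binom Bj\ge(B/e)^j$, we also get

$$\mathbb EG(A)^2=\sum_{j=0}^d\frac{(\theta(1-\theta))^j\,h^{(j)}(\theta)^2}{(j!)^2\binom Bj}\le\sum_{j=0}^d\frac{\mu^j}{j!},\qquad\mu=\frac{34d^2\kappa}{B}.$$

For $x=1+\mu/d$, the last sum is at most $x^de^{\mu/x}\le x^{2d}$. We have $\mu/d=O(H\kappa/a)$, and $\ln(1+su)\le s\ln(1+u)$ for $s\ge1$. Therefore $2d\ln x=O(H^2\Psi)$.

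*Case $d>B$.* Here $a=O(H)$. Select a uniformly random $B$-subset. Let $G(A)=\binom NB$ if it equals $A$ and succeeds, and let $G(A)=0$ otherwise. The mean is $\mathbb 1\{q(A)\ge Y\}$. The second moment is at most $(e\kappa)^B$, and $B\ln(e\kappa)\le2B\ln(1+\kappa)\le2a^2\Psi=O(H^2\Psi)$. ∎

Clip $G(A)$ to $[-V/\varepsilon,V/\varepsilon]$. This changes its mean by at most $\varepsilon$. In each round, with probability $\varepsilon$, use the selection of Lemma 5 and give Hedge the clipped estimates divided by $\varepsilon$. Otherwise, follow a rule drawn from Hedge and give zero gains.

The gains lie in an interval of length $2V/\varepsilon^2$. Rescaling (1) yields

$$R_\Delta(T)\le5\varepsilon T+\frac{V}{\varepsilon^2}\sqrt{2T\ln K}.$$

This is at most $6\varepsilon T$ once $T\ge2V^2\varepsilon^{-6}\ln K$. Replacing $\varepsilon$ by $\varepsilon/6$ proves (a).

### Part (b)

**Lemma 6.** *In a planted environment with states in $\{\pm1\}$, let $a$ be a positive integer. Suppose each group has an even size $g\ge\max\{8a,B/(4n)\}$, possibly depending on the group. In state $z$, let a uniformly random subset of exactly $g/2+az$ of its devices respond. Then $\rho(A)\le2112\,(na^2/N+1/\kappa)$ whenever $|A|\le B$.*

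*Proof.* Let $v=|A\cap\mathcal G_j|$. If $v>g/4$, then $\rho_j\le1\le4v/g$.

Otherwise, reveal the $v$ responses one at a time. The conditional response probabilities in the two states lie in $[1/8,7/8]$ and differ by at most $8a/(3g)$. By (5), (6) and the chain rule, $\rho_j\le66va^2/g^2$.

Summing over groups gives $\sum_j\rho_j\le1056a^2n^2/B+16n$. Divide by $nM\ge n\kappa/2$. ∎

Let $a=\Delta+1$ and $n_0=c_1\min\{B/a,N/a^2\}$, where $c_1=1/(4224e)$. Take $c\le c_1/24$. The hypotheses, together with $\Psi\le N/a^2$, give $n_0\ge1$. Let $n$ be the largest odd integer not exceeding $\min\{n_0,12\ell\}$.

Write $B-Y=h_1+\dots+h_n$ with integers $h_i\ge B/(8n)$. Use the environment of Lemma 6, with groups $(i,s)$ of size $2h_i$, and add $2Y-B-1$ always-responding devices. At most $MB\le N$ devices are used.

*The user under $P_0$.* Complementing all responses inside the groups preserves $P_0$. For any $|A|\le B$, the counts before and after complementing sum to at most $B+(2Y-B-1)<2Y$. Hence $A$ succeeds with probability at most $1/2$.

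*The target under $P_S$.* We have $q(A_S)\ge Y-1+a\sum_iz_{i,S_i}$. So $A_S$ has margin $\Delta$ whenever most target states equal $1$. Conditioning on $z_2,\dots,z_n$ shows that

$$\Big|\mathbb E_0\Big[z_1\cdots z_n\,\mathrm{sign}\sum_iz_i\Big]\Big|=2^{1-n}\binom{n-1}{(n-1)/2}\ge\frac1{\sqrt{2n}}.$$

With the appropriate sign in $f=1\pm z_1\cdots z_n$, the target has margin $\Delta$ with probability at least $\frac12+\frac1{2\sqrt{2n}}\ge\frac12+\frac1{10\sqrt\ell}$.

*Indistinguishability.* For large $\kappa$, Lemma 6 gives $\rho(A)\le\rho_*:=e^{-1}\min\{1,a/\kappa\}^{1/2}$. The inequality $\ln(1+u)\le\min\{1,u\}(1+\max\{0,\ln u\})$ gives $n_0\ln(1/\rho_*)\ge c_1\Psi/2$. Since $n\ge\frac13\min\{n_0,12\ell\}$,

$$n\ln(1/\rho_*)\ge\min\{c_1\Psi/6,\,4\ell\}=4\ell.$$

Parts (i) and (iii) of Lemma 2 complete the proof. ∎

## Appendix C: Proof of Theorem 4

A selection exceeds the budget with probability at most $e^{-\gamma^2B/2}\le T^{-2}$. We analyze an idealized run in which oversized selections are allowed, and all devices respond in every round after the first such selection. This does not increase $L$. The two runs agree except with probability $1/T$, which accounts for at most one expected miss.

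Let $A^*$ be the fixed set, and put $x^*=(1-2\gamma)\mathbb 1_{A^*}+(\gamma/\kappa)\mathbb 1\in\mathcal X$. Let

$$\Phi(x)=\sum_\nu\big(x^*_\nu\ln(x^*_\nu/x_\nu)-x^*_\nu+x_\nu\big)\ge0.$$

Initially $\Phi\le B\ln(2\kappa)$, and the projection cannot increase $\Phi$. Since $0\le\lambda G_\nu\le\lambda\kappa/\gamma\le1$ and $e^u\le1+u+u^2$ on $[0,1]$, telescoping gives

$$\sum_t\Big(\langle x^*,G^t\rangle-\langle x^t,G^t\rangle-\lambda\sum_\nu x^t_\nu(G^t_\nu)^2\Big)\le\frac{B\ln(2\kappa)}{\lambda}.\tag{7}$$

Fix a round, and condition on the past and on $q$. Let $Z=q(A)$, $Z_{-\nu}=q(A\setminus\{\nu\})$ and $\bar\psi=\mathbb E\psi(Z)$. The probability of a miss is at most $\bar\psi$. The function $\psi$ is nonincreasing and satisfies $\psi(s-1)\le(1+\gamma)\psi(s)$. We bound the three terms of (7).

*First term.* Devices are included independently, so $\mathbb EG_\nu=q_\nu\mathbb E\psi(Z_{-\nu})\ge q_\nu\bar\psi$. As $(1-2\gamma)(Y+\Delta)\ge Y+7\Delta/8$,

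$$\mathbb E\langle x^*,G\rangle\ge(Y+\tfrac78\Delta)\bar\psi-2Y\,\mathbb 1\{q(A^*)<Y+\Delta\}.$$

*Second term.* We have $\langle x,G\rangle=Z\psi(Z-1)\le(1+\gamma)Z\psi(Z)$. For every $s$,

$$(s-Y-\Delta/2)\,\psi(s)\le(1+\gamma)^{-\Delta/2}\sup_{u\ge0}u(1+\gamma)^{-u}\le\frac{e^{-\gamma\Delta/4}}{\gamma}\le\frac1{\gamma T}.$$

Hence $\mathbb E\langle x,G\rangle\le(Y+\frac9{16}\Delta)\bar\psi+2/(\gamma T)$.

*Third term.* Its expectation is $\lambda\sum_\nu q_\nu\mathbb E\psi(Z_{-\nu})^2\le\lambda N(1+\gamma)\bar\psi\le\frac1{16}\Delta\bar\psi$.

Substituting these bounds into (7) gives

$$\frac\Delta4\,\mathbb E\sum_t\bar\psi_t\le2YL+\frac{32NB\ln(2\kappa)}{\Delta}+\frac2\gamma.$$

Since $8/(\gamma\Delta)=256Y/\Delta^2\le1$, the theorem follows. ∎

## Appendix D: Proof of Theorem 5

### Part (a)

Let $r=\lceil\delta'\ell\rceil\le2\delta'\ell$ and $n=64r$, where $\delta'$ is a small absolute multiple of $\delta$. Taking $C$ large makes $B/n$ large. Put

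$$a=\Big\lceil\sqrt{B/n}\Big\rceil,\qquad h=\Big\lfloor\frac{B-Y-3an/4}{n}\Big\rfloor,\qquad g=2h,\qquad u=Y-nh+\frac{3an}4.$$

Then $8\le a\le g/8$ and $B/(4n)\le g\le B/n\le a^2$. Also $u\ge0$ and $B-n<u+ng\le B$.

Use the groups of Lemma 6, $u$ always-responding devices, and the second density of Lemma 3. The target always has at least $u+nh-an/2=Y+an/4$ responses. This gives margin $\Delta$ for $c=2\sqrt{\delta'}$. Lemma 6 gives $\rho(A)=O(1/\kappa)$. For large $\kappa$, Lemma 2(ii) therefore gives $\bar\chi(A)\le T^{-4}$.

It remains to show that every $A$ fails under $P_0$ with probability at least $e^{-O(n)}$. Define another law $\tilde P$ for its responses. At most $16n$ groups contain more than $g/4$ devices of $A$, and we condition each of them on state $-1$. The devices of $A$ in the other groups respond independently with probability $\theta=\frac12-\frac ag$.

Under $\tilde P$, the count $q(A)$ has mean at most

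$$u+(B-u)\theta\le Y-an/4+n\le Y-an/8.$$

Its variance is at most $B/4\le a^2n/4$. By Chebyshev's inequality, $A$ fails with $\tilde P$-probability at least $1-16/n\ge1/2$.

Each conditioned group contributes at most $\ln2$ to $\mathrm{KL}(\tilde P\|P_0)$. In any other group, suppose $i<g/4$ responses have been revealed, of which $b$ were positive. The next response probability in state $z$ lies in $[1/8,7/8]$ and differs from $\theta$ by

$$\frac{a(z+1)+i\theta-b}{g-i}.$$

Under $\tilde P$, the number $b$ is binomial$(i,\theta)$, so this difference has second moment $O(a^2/g^2)$. By (5), the chain rule and convexity of relative entropy in its second argument, these groups contribute $O(Ba^2/g^2)=O(n)$ in total.

For every event $F$, we have $\mathrm{KL}(\tilde P\|P_0)\ge\tilde P(F)\ln(1/P_0(F))-\ln2$. Hence $P_0(A\text{ fails})\ge e^{-O(n)}\ge T^{-\delta/2}$ for small $\delta'$. By Lemma 2(iii), some $P_S$ causes at least $T^{1-\delta/2}-1\ge T^{1-\delta}$ expected misses.

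### Part (b)

Let $n=\lceil\delta\ell/(8\beta)\rceil$. Use $Y-1$ always-responding devices, states in $\{\pm1\}$, and groups of size $g=\lfloor(B-Y+1)/n\rfloor\ge B/(8n)$. In state $1$, exactly one uniformly random device of the group responds. In state $-1$, none does. The density $f=1-(-1)^nz_1\cdots z_n$ vanishes when all target states are $-1$, so $A_S$ always succeeds under $P_S$.

For $|A|\le\beta B$, put $x_j=|A\cap\mathcal G_j|/g$, so that $\sum_jx_j\le8\beta n$. Under $P_0$, the set $A$ fails with probability at least

$$\prod_j(1-x_j/2)\ge2^{-8\beta n}\ge2^{-8\beta}T^{-0.7\delta}.$$

Bayes' rule gives $\rho_j=x_j/(2-x_j)\le x_j$, so $\rho(A)\le8\beta/M$. For large $\kappa$ we obtain $\rho(A)^n\le T^{-4}$. By parts (i) and (iii) of Lemma 2, some $P_S$ causes at least $2^{-8\beta}T^{1-0.7\delta}-1\ge T^{1-\delta}$ expected misses. ∎
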